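# Solving the LP Relaxation of Lipschitz Graphical Models in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case cost of solving the local marginal polytope relaxation of a continuous MRF whose potentials are 1-Lipschitz and accessed by evaluation. Let the labels lie in $[0,1]^m$ and let the cliques have size at most $r$ and total size $M$, with $m$ and $r$ fixed. A deterministic algorithm finds unary marginals and dual variables with duality gap $\epsilon M$ in $\tilde O(M\epsilon^{-rm})$ operations. The cost falls to $\tilde O(M\epsilon^{-rm/2})$ for semiconcave clique potentials, and to $\tilde O(M/\epsilon)$ for scalar labels with truncated $L_1$ or $L_2$ priors. Each bound matches the number of evaluations needed just to minimize every term separately.

## 1 Introduction

MAP inference in a continuous Markov random field (MRF) is the problem

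$$\min_{\mathbf x}\ \sum_i f_i(x_i)+\sum_\alpha f_\alpha(\mathbf x_\alpha).\tag{F}$$

Each label $x_i\in[0,1]^m$ is a quantity such as a depth or a flow vector. The $f_i$ are data terms, and each clique potential $f_\alpha$ couples at most $r$ labels. The standard convex relaxation of (F) is the local marginal polytope LP, which for continuous labels is infinite dimensional. We ask what it costs to solve this LP to error $\epsilon M$, where $M=\sum_\alpha|\alpha|$.

Fix and Agarwal [4], unifying the methods of Peng et al. [15] and Zach and Kohli [22], restricted the dual variables to piecewise polynomials with $K$ pieces of degree $d$. They bounded the error by $O(M/(dK))$, proposed Nesterov smoothing [13] for $d=1$, and weighed pieces against degree in search of the cheapest method. They named the truncated $L_1$ and $L_2$ priors as the cases to treat next. Related discretizations underlie sublabel-accurate lifting [12], and Bauermeister et al. [2] made higher degrees implementable for metric priors by semidefinite programming.

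The cost of such methods is a product of two factors: the size of the discretization and the number of passes over it. With a label grid and the box-simplex solvers of Sherman [19] and Jambulapati and Tian [9], the second factor is about $1/\epsilon$. We show that this factor can be removed, on every hypergraph. The table omits logarithms and assumes Lipschitz data terms.

| Clique potentials | Label grid, $1/\epsilon$ passes | This paper (upper and lower bound) |
|---|---|---|
| Lipschitz | $M\epsilon^{-rm-1}$ | $M\epsilon^{-rm}$ |
| Lipschitz and semiconcave | $M\epsilon^{-rm-1}$, or $M\epsilon^{-rm/2-1}$ for smooth data terms | $M\epsilon^{-rm/2}$ |
| Truncated $L_1$ or $L_2$, $m=1$ | $M\epsilon^{-2}$, even at unit cost per label and pass | $M\epsilon^{-1}$ |

The lowest level of the hierarchy in [4] minimizes each term on its own. In the worst case, then, the limit of that hierarchy costs about as much as its lowest level.

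The proof has three parts. First, a minimum over a fine grid is replaced exactly by a game with one distribution per scale, in which fine scales have small coefficients. Second, we solve such games at rate $1/T$ while updating each scale only in proportion to its coefficients. Third, Fenchel conjugation turns a model with rough data terms into one regular enough for the first two steps.

Reaching discretization accuracy for the price of a few fine-grid passes is the aim of full multigrid [3], and we use its hierarchical basis [21]. Multilevel methods have been developed for transport and other convex problems [7,10,14,17], but we know of none with this guarantee for the MRF relaxation. Our solver uses the area-convex regularizer of [19], in the form of [8], together with optimistic steps [16]. Zhang and Jaillet [23] also update dual blocks at different rates, with separable regularizers and a full primal update at every step. The conjugate model combines half-quadratic splitting [6] with the exchange of equality and sum constraints in dual factor graphs [5]. Our rounding is a variant of the barycentric rounding in [4, Theorem 6].

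Section 2 states the results. Sections 3 and 4 give the solver and the multilevel reformulation. Section 5 treats semiconcave potentials and Section 6 the remaining cases. Section 7 discusses limitations, and Appendix A contains two deferred proofs.

### 1.1 Preliminaries

Throughout, $\Omega_i=[0,1]^m$ and $0<\epsilon\le1/2$, and $m\ge1$ and $r\ge2$ are constants. Variable $i$ lies in $\Delta_i\ge1$ cliques, and $\Delta=\max_i\Delta_i$. The notation $\tilde O$ hides powers of $\log(\Delta/\epsilon)$. An *operation* is a real arithmetic step, a comparison, an exponential, or one evaluation of one potential.

All potentials are 1-Lipschitz in the $\ell_1$ norm. We write $|\cdot|$ for the Euclidean norm, and call $f$ *semiconcave* if $f-\frac12|\cdot|^2$ is concave. Other constants are handled by rescaling. Semiconcavity survives minima, so it covers the truncated $L_2$ prior $\min(L|x-x'|^2,B)$ for $0\le L\le1/4$.

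For a continuous function $\ell$ on a unit cube, let $\ell^*(p)=\max_x\,(p\cdot x-\ell(x))$. We call $\ell$ *strongly convex* if $\ell-\frac12|\cdot|^2$ is convex. In that case $\ell^*$ is convex, and its gradient is 1-Lipschitz with values in the cube [18, Proposition 12.60]. Hence every bounded random vector $\xi$ of mean zero satisfies

$$0\le \mathbb E\,\ell^*(p+\xi)-\ell^*(p)\le\tfrac12\mathbb E|\xi|^2.\tag{1}$$

We write $\langle f,\mu\rangle=\int f\,d\mu$, and $\|\mu\|$ for the $\ell_1$ norm of a measure on a finite set.

## 2 The relaxation and its cost

For probability distributions $\mu_i$ on $\Omega_i$, put

$$\mathcal F(\mu)=\sum_i\langle f_i,\mu_i\rangle+\sum_\alpha\min\big\{\langle f_\alpha,\mu_\alpha\rangle:\ \mu_\alpha\text{ is a coupling of }(\mu_i)_{i\in\alpha}\big\}.$$

The value of the relaxation is $\mathrm{OPT}=\min_\mu\mathcal F(\mu)$. For continuous functions $\lambda_{\alpha,i}$, the dual objective is

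$$q(\lambda)=\sum_i\min_{x_i}\Big[f_i(x_i)-\sum_{\alpha\ni i}\lambda_{\alpha,i}(x_i)\Big]+\sum_\alpha\min_{\mathbf x_\alpha}\Big[f_\alpha(\mathbf x_\alpha)+\sum_{i\in\alpha}\lambda_{\alpha,i}(x_i)\Big].$$

Weak duality gives $q(\lambda)\le\mathrm{OPT}\le\mathcal F(\mu)$. An *$\epsilon$-solution* consists of finitely supported $\mu_i$, dual variables $\lambda$ and a number $Q$ such that

$$\mathcal F(\mu)\le Q\le q(\lambda)+\epsilon M .$$

**Theorem 1.** *For 1-Lipschitz potentials on any hypergraph with cliques of size at most $r$, an $\epsilon$-solution can be computed deterministically in*

*(a) $\tilde O(M\epsilon^{-rm/2})$ operations if every $f_\alpha$ is semiconcave;*

*(b) $\tilde O(M\epsilon^{-rm})$ operations in general;*

*(c) $\tilde O(M/\epsilon)$ operations if $m=1$, $r=2$ and $f_\alpha(x,x')=\min(L_\alpha|x-x'|,B_\alpha)$ with given $L_\alpha,B_\alpha\in[0,1]$.*

The matching lower bounds are elementary, and are proved in Appendix A.

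**Theorem 2.** *Suppose the hypergraph contains $\Omega(M)$ disjoint cliques of size $r$, as a pixel grid does for $r=2$, and let $\epsilon$ be below a suitable constant. Consider a randomized algorithm that, with probability at least $2/3$, returns $\mu$ with $\mathcal F(\mu)\le\mathrm{OPT}+\epsilon M$. In the worst case it makes $\Omega(M\epsilon^{-rm/2})$ evaluations on class (a), $\Omega(M\epsilon^{-rm})$ on class (b), and $\Omega(M/\epsilon)$ on class (c).*

## 3 Graded games

Consider the game $\min_w\max_y\Gamma(w,y)$, where

$$\Gamma(w,y)=b\cdot w+y\cdot Aw .$$

Each row $e$ of $A$ has a variable $y_e\in[-1,1]$. The columns $c$ are partitioned into *groups*. On a group $\sigma$, the vector $w$ is nonnegative and has a prescribed sum $\omega_\sigma>0$, called its *mass*.

Give each row and each group a *period* $\tau\in\{1,2,4,\dots\}$, and let each column inherit the period of its group. The game is *graded with width $W$* if

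$$A_{ec}\ne0\ \Rightarrow\ \tfrac14\le\tau_e/\tau_c\le4,\qquad\text{and}\qquad\tau_c\sum_e|A_{ec}|\le W\ \text{ for all }c.\tag{2}$$

The *size* of a row or group is its number of variables plus its number of nonzero entries of $A$. Let $S$ be the sum of all sizes, and let $S'$ be the sum of size divided by period. Let $N$ be the total mass, and let $n$ be the largest number of columns in a group.

**Theorem 3.** *For a graded game and any integer $T\ge1$, one can find in $O(S+TS')$ operations a pair $(\bar w,\bar y)$ with*

$$\max_y\Gamma(\bar w,y)-\min_w\Gamma(w,\bar y)=O\big(WN\log(2n)/T\big).$$

We describe the algorithm here and analyze it in Appendix A.

Rescale so that $W=1$, and shift $b$ so that its minimum on each group is $0$. By (2), a column with $b_c>2/\tau_c$ is never the cheapest in its group, whatever $y$ is. Deleting these columns therefore does not change $\min_w\Gamma(w,y)$. Rows that are now zero are given $y_e=0$ and ignored. With $R_{ec}=\tau_c|A_{ec}|$ we then have

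$$\tau_c|(b+A^\top y)_c|\le3,\qquad\sum_eR_{ec}\le1,\qquad\tau_e|A_{ec}|\le4R_{ec}.\tag{3}$$

Let $\gamma=1800$ and $y^{-1}=0$. Write $U^t=\sum_{0\le s<t}(b+A^\top y^s)$ and $V^t=-\sum_{0\le s<t}Aw^s$. At each time $t=0,\dots,T-1$, perform two steps.

1. On each group whose period divides $t$, set $w^t_c\propto\exp(-h^t_c/\gamma)$, where
$$h_c^t=U^t_c+\tau_c(b+A^\top y^{t-1})_c+\sum_eR_{ec}(y_e^{t-1})^2 .$$
2. On each row whose period divides $t$, let $y_e^t$ minimize over $y\in[-1,1]$ the quadratic
$$\big(V_e^t-\tau_e(Aw^t)_e\big)\,y+d_e^t\,y^2,\qquad\text{where } d_e^t=\sum_cR_{ec}w_c^t .$$

All other variables keep their values. The output is the average of the pairs $(w^t,y^t)$.

## 4 Multilevel minimization

Let $G_0\subseteq\dots\subseteq G_J$ be finite sets. A *rounding* assigns to each $j\ge1$ and $z\in G_j$ a random pair $(z^+,z^-)$ of points of $G_{j-1}$. The pair takes $O(1)$ values and has the same law as $(z^-,z^+)$. We write $(P\varphi)(z)=\mathbb E\varphi(z^+)$, and $\nu P$ for the law of $z^+$ when $z\sim\nu$. The level $j$ will be clear from context.

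The *surpluses* of a function $\varphi$ on $G_J$ are $\varphi^{(0)}=\varphi|_{G_0}$ and $\varphi^{(j)}=\varphi-P\varphi$ on $G_j$. For probability distributions $\nu^j$ and functions $\psi^j$ on $G_j$, put

$$\mathcal L(\varphi;\nu,\psi)=\sum_{j=0}^J\langle\varphi^{(j)},\nu^j\rangle+\sum_{j=0}^{J-1}\langle\psi^j,\nu^j-\nu^{j+1}P\rangle .$$

The $\psi^j$ are multipliers for the constraints that tie adjacent scales together. The next lemma shows that very small multipliers suffice.

**Lemma 1.** *(i) For all $\varphi$ and $\psi$, we have $\min_\nu\mathcal L(\varphi;\nu,\psi)\le\min_{G_J}\varphi$.*

*(ii) From $\nu$ one can compute, in linear time, a distribution $\hat\nu$ on $G_J$ with the following property. Let $\kappa\ge0$ and let $(\beta,C)$ be $(4,1)$ or $(2,J)$. Suppose that for all $j\ge1$, all $z\in G_j$ and all outcomes of the rounding,*

$$\tfrac12\big(\varphi(z^+)+\varphi(z^-)\big)-\varphi(z)\le\kappa\beta^{-j}.\tag{4}$$

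*Then $\langle\varphi,\hat\nu\rangle\le\max\{\mathcal L(\varphi;\nu,\psi):\ |\psi^j|\le C\kappa\beta^{-j}\text{ for all }j\}$.*

*Proof.* Put $\rho^j=\nu^j-\nu^{j+1}P$ for $j<J$, and $\rho^J=\nu^J$. Rearranging gives

$$\sum_{j\le J}\langle\varphi^{(j)},\nu^j\rangle=\sum_{j\le J}\langle\varphi,\rho^j\rangle.\tag{5}$$

For (i), let $\nu^J$ be a point mass at a minimizer of $\varphi$, and let $\nu^j=\nu^{j+1}P$.

For (ii), the signed measure $\sum_j\rho^j$ has total mass one. We cancel its negative part by sweeping in mass from finer levels. Starting from $d^0=0$, we define measures $0\le d^j\le\nu^j$, which record the mass drawn from level $j$.

Let $j<J$. Since $d^j-\rho^j\le\nu^{j+1}P$, there is a function $\theta:G_j\to[0,1]$ with

$$(d^j-\rho^j)_+=\theta\cdot(\nu^{j+1}P).$$

Draw $z\sim\nu^{j+1}$, round it, and put $\Theta=\max(\theta(z^+),\theta(z^-))$. With $\mathbf 1_z$ denoting the point mass at $z$, define

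$$d^{j+1}=\mathbb E[\Theta\,\mathbf 1_z],\qquad s^j=\mathbb E[\Theta\,\mathbf 1_{z^+}]=\mathbb E\big[\Theta\,\tfrac12(\mathbf 1_{z^+}+\mathbf 1_{z^-})\big].$$

These two measures have equal mass. The bounds $\theta(z^+)\le\Theta\le\min\{1,\theta(z^+)+\theta(z^-)\}$ give

$$s^j\ge(d^j-\rho^j)_+,\qquad d^{j+1}\le\nu^{j+1},\qquad\|d^{j+1}\|\le2\|d^j\|+2\|\rho^j\|.$$

Set $s^J=0$ and $\hat\nu=\sum_{j\le J}(\rho^j-d^j+s^j)$. Every summand is nonnegative and the total mass is one. By (4), $\langle\varphi,s^{j-1}-d^j\rangle\le\kappa\beta^{-j}\|d^j\|$. Since $\|d^j\|\le\sum_{k<j}2^{j-k}\|\rho^k\|$ and $\sum_{l=1}^J(2/\beta)^l\le C$, we obtain

$$\langle\varphi,\hat\nu\rangle\le\sum_{j\le J}\langle\varphi,\rho^j\rangle+C\kappa\sum_{k<J}\beta^{-k}\|\rho^k\|.$$

By (5), the right side is the stated maximum. ∎

## 5 Semiconcave $f_\alpha$

We now prove Theorem 1(a). Add singleton cliques with zero potential until every $\Delta_i$ is a power of two. This at most doubles $M$ and leaves $\mathcal F$ unchanged. Discarding the extra dual variables at the end cannot decrease $q$, because a sum of minima is at most the minimum of the sum.

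### 5.1 The conjugate model

The function $k_\alpha=|\cdot|^2-f_\alpha$ is strongly convex. Its difference quotients along the coordinates lie in $[-1,3]$. So it has a subgradient in $\Pi^\alpha$ at every point, where $\Pi=[-1,3]^m$; at boundary points, take limits from the interior.

Let $G_j\subset\Pi$ be the uniform grid of spacing $4\cdot2^{-j}$, indexed by $\{0,\dots,2^j\}^m$. Fix $J\ge1$ and put $\delta=4^{-J}$. We first compute two kinds of tables.

* For each clique, we compute a table $g_\alpha$ on $G_J^\alpha$ with $k_\alpha^*\le g_\alpha\le k_\alpha^*+\delta$. Each entry is a Lipschitz concave maximization in constant dimension. Nested ternary search solves it in $O(\log^{rm}(1/\delta))$ operations.
* For each variable and each $p\in G_J$, we compute a point $X_i(p)$ that minimizes
$$f_i(x)/\Delta_i+|x|^2-p\cdot x\tag{6}$$
to within $\delta$. Let $g_i(p)$ be the value of (6) at that point. It suffices to search a label grid of spacing $\delta/(2m)$. The linear-time Legendre transform [11], applied one coordinate at a time, does this for all $p$ together in $O(\delta^{-m})$ operations.

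The table $g_i$ lies between a concave function of $p$ and that function plus $\delta$, however rough $f_i$ is.

For each variable $i$, take a complete binary tree with root $o(i)$ whose leaves are the pairs $(\alpha,i)$. Let $|v|$ be the number of leaves in the subtree of a vertex $v$. Each vertex carries an unknown function $\eta_v$ on $G_{J+1}$. We define three kinds of *factors* $\varphi_a$, with masses $\omega_a$:

$$\begin{aligned}
\varphi_\alpha(\mathbf p)&=g_\alpha(\mathbf p)-\sum_{i\in\alpha}\eta_{\alpha,i}(p_i),&\omega_\alpha&=1,\\
\varphi_v(p,p')&=\tfrac12\eta_{v'}(p)+\tfrac12\eta_{v''}(p')-\eta_v\big(\tfrac{p+p'}2\big),&\omega_v&=|v|,\\
\varphi_i(p)&=g_i(p)+\eta_{o(i)}(p),&\omega_i&=\Delta_i .
\end{aligned}$$

Here $v$ is an internal vertex with children $v',v''$, and all arguments of the factors lie in $G_J$. There are $O(M)$ factors, of total mass $O(M\log2\Delta)$. Adding a constant to any $\eta_v$ shifts two factors, and the two shifts cancel when weighted by the masses.

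### 5.2 The game

To round $p\in G_j$, draw $m$ independent uniform signs. Let $\xi$ have entry $\pm4\cdot2^{-j}$, with the drawn sign, in each coordinate where the index of $p$ is odd, and entry $0$ elsewhere. Put $p^\pm=p\pm\xi$.

Each factor is given the product grids and the following rounding. The arguments of a clique factor are rounded independently. In a vertex factor, $p'$ uses the signs opposite to those of $p$.

The midpoint of $p,p'\in G_j$ lies in $G_{j+1}$, and its index is the sum of their indices. With opposite signs, it moves in a coordinate exactly when that sum is odd. So it is rounded by the rule of level $j+1$. For $j\ge1$ this gives

$$\begin{gathered}
\varphi_\alpha^{(j)}=g_\alpha^{(j)}-\sum_{i\in\alpha}\eta^{(j)}_{\alpha,i}(p_i),\qquad\varphi_i^{(j)}=g_i^{(j)}+\eta_{o(i)}^{(j)},\\
\varphi_v^{(j)}=\tfrac12\eta^{(j)}_{v'}(p)+\tfrac12\eta^{(j)}_{v''}(p')-\eta_v^{(j+1)}\big(\tfrac{p+p'}2\big).
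\end{gathered}\tag{7}$$

For $j=0$ the same formulas hold with $\eta_v^{(1)}+P\eta_v^{(0)}$ in the last term.

The surplus $\eta_v^{(j)}$ vanishes on $G_{j-1}$. Its other values, for $0\le j\le J+1$, are free parameters that determine $\eta_v$. Put $\kappa=9rm$ and consider

$$\Gamma=\sum_a\omega_a\,\mathcal L(\varphi_a;\nu_a,\psi_a),\qquad|\eta_v^{(j)}|\le\kappa4^{-j},\quad|\psi_a^j|\le\kappa4^{-j}.\tag{8}$$

The minimizer's variable $w$ has the groups $\omega_a\nu_a^j$. The maximizer's variable $y$ consists of the $\eta_v^{(j)}$ and $\psi_a^j$, rescaled to $[-1,1]$. Give all variables of level $j$ the period $4^j$.

By (7), a column of level $j$ has $O(1)$ nonzero entries. They have magnitude $O(4^{-j})$ and lie in rows of levels $j-1$, $j$ and $j+1$. Thus (8) is graded with width $O(1)$.

### 5.3 Recovering a solution

**Lemma 2.** *Given $w$, let $\hat\nu_a$ be the distributions of Lemma 1, and let $\mu_i$ be the law of $X_i(p)$ for $p\sim\hat\nu_i$. Then $\mathcal F(\mu)\le\max_y\Gamma(w,y)$.*

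*Proof.* Fix $\alpha$. By finite LP duality, there are functions $\ell_{\alpha,i}$ on the supports of the $\mu_i$ such that $\sum_i\ell_{\alpha,i}(x_i)\ge k_\alpha(\mathbf x_\alpha)$ and

$$\sum_{i\in\alpha}\langle\ell_{\alpha,i},\mu_i\rangle\le\max_{\mu_\alpha}\langle k_\alpha,\mu_\alpha\rangle,$$

where the maximum is over couplings. Extend these functions by $+\infty$ to $\Omega_i$. Then, for one $i$ at a time, replace $\ell_{\alpha,i}(x_i)$ by

$$\sup_{\mathbf x_{\alpha\setminus i}}\Big[k_\alpha(\mathbf x_\alpha)-\sum_{l\ne i}\ell_{\alpha,l}(x_l)\Big].$$

This does not increase $\ell_{\alpha,i}$ and preserves both inequalities. The new function is a supremum of uniformly Lipschitz, strongly convex functions, and it is finite on the support of $\mu_i$. So it is finite, continuous and strongly convex on $\Omega_i$.

Let $\ell_v$ be the average of the $\ell_{\alpha,i}$ over the leaves in the subtree of $v$, and take $\eta_v=\ell_v^*$. Conjugating $\sum_i\ell_{\alpha,i}\ge k_\alpha$ gives $\varphi_\alpha\ge0$. Since $\ell_v=\frac12(\ell_{v'}+\ell_{v''})$, using the same $x$ in both conjugates gives $\varphi_v\ge0$. Finally, $-\ell_{o(i)}(x)\le\eta_{o(i)}(p)-p\cdot x$ for all $x$ and $p$. Therefore

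$$\mathcal F(\mu)\le\sum_i\Delta_i\big\langle f_i/\Delta_i+|\cdot|^2-\ell_{o(i)},\mu_i\big\rangle\le\sum_i\Delta_i\langle\varphi_i,\hat\nu_i\rangle\le\sum_a\omega_a\langle\varphi_a,\hat\nu_a\rangle .\tag{9}$$

Now shift each $\eta_v$ so that it vanishes at the center of $\Pi$. The last sum in (9) is unchanged, and $|\eta_v^{(0)}|\le2m$. For $j\ge1$, (1) gives $|\eta_v^{(j)}|\le8m4^{-j}$. So these $\eta_v$ are feasible in (8).

It remains to check (4) with $\beta=4$. The concave parts of a factor contribute at most $0$ to its left side. By (1), the convex parts contribute at most $8rm4^{-j}$. The table error contributes at most $\delta\le4^{-j}$. Hence (4) holds with $\kappa=9rm$. Lemma 1(ii) now supplies feasible $\psi_a$ for which the last sum in (9) is at most $\Gamma(w,y)$. ∎

**Lemma 3.** *Given $y$, with its functions $\eta_v$, put*

$$\ell_v(x)=\max_{p\in G_J}\big(p\cdot x-\eta_v(p)\big),\qquad\lambda_{\alpha,i}(x)=\ell_{\alpha,i}(x)-|x|^2 .$$

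*Then $q(\lambda)\ge\min_w\Gamma(w,y)-O(\delta M\log2\Delta)$.*

*Proof.* Let $\underline\varphi_a$ be the minimum of $\varphi_a$ on its finest grid. By Lemma 1(i), $\min_w\Gamma(w,y)\le\sum_a\omega_a\underline\varphi_a$.

Fix $\mathbf x_\alpha$ and a subgradient $\mathbf p\in\Pi^\alpha$ of $k_\alpha$ there. Let $\hat{\mathbf p}$ be a random corner of a grid cell containing $\mathbf p$, chosen to have mean $\mathbf p$. Then $|\hat{\mathbf p}-\mathbf p|^2=O(\delta)$, and (1) gives

$$\sum_{i\in\alpha}\ell_{\alpha,i}(x_i)\ge\mathbb E\big[\hat{\mathbf p}\cdot\mathbf x_\alpha-g_\alpha(\hat{\mathbf p})\big]+\underline\varphi_\alpha\ge k_\alpha(\mathbf x_\alpha)+\underline\varphi_\alpha-O(\delta).$$

So the term of $q$ belonging to $\alpha$ is at least $\underline\varphi_\alpha-O(\delta)$.

For an internal vertex $v$ we have

$$\tfrac12\ell_{v'}(x)+\tfrac12\ell_{v''}(x)\le\max_{p\in G_{J+1}}\big(p\cdot x-\eta_v(p)\big)-\underline\varphi_v\le\ell_v(x)-\underline\varphi_v+O(\delta).$$

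The second step rounds $p$ to $G_J$ and uses $|\eta_v^{(J+1)}|\le\kappa\delta$. At the root, the definition of $g_i$ gives

$$\ell_{o(i)}(x)\le f_i(x)/\Delta_i+|x|^2-\underline\varphi_i+\delta .$$

Multiply these inequalities by $|v|$ and $\Delta_i$ respectively, and add them over the tree of $i$. All $\ell_v$ cancel except those at the leaves, which gives

$$f_i-\sum_{\alpha\ni i}\lambda_{\alpha,i}\ \ge\ \Delta_i\underline\varphi_i+\sum_v|v|\,\underline\varphi_v-O(\delta\Delta_i\log2\Delta_i).$$

Summing over variables and cliques finishes the proof. ∎

*Proof of Theorem 1(a).* Choose the least $J$ for which the error in Lemma 3 is at most $\epsilon M/2$. Then $4^J=\Theta(\log(2\Delta)/\epsilon)$.

The game (8) has $N=O(JM\log2\Delta)$ and $\log(2n)=O(J)$. So Theorem 3 reaches a gap of $\epsilon M/2$ with $T=O(J^24^J)$. Since $r\ge2$, level $j$ has size $O(M2^{jrm})$. The work is therefore

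$$O\Big(M\sum_{j\le J+1}2^{jrm}\big(1+T4^{-j}\big)\Big)=O\big(MJ^32^{Jrm}\big)=\tilde O(M\epsilon^{-rm/2}).$$

Computing the tables also takes $\tilde O(M\epsilon^{-rm/2})$ operations. Take $Q=\max_y\Gamma(\bar w,y)=b\cdot\bar w+\|A\bar w\|_1$. Lemmas 2 and 3 then give an $\epsilon$-solution. ∎

The data terms were used only to find the points $X_i(p)$. The same bound therefore holds for arbitrary lower semicontinuous data terms, provided that minimizing (6) counts as one operation. For $m=1$, the dual variables produced are piecewise quadratic, with $\tilde O(\epsilon^{-1/2})$ pieces of varying length.

## 6 Lipschitz $f_\alpha$

### 6.1 General potentials

*Proof of Theorem 1(b).* Let $h=1/\lceil(2m+1)/\epsilon\rceil$, and put

$$\hat f_\alpha(\mathbf x)=\min_{\mathbf z}\Big[f_\alpha(\mathbf z)+\frac{|\mathbf x-\mathbf z|^2}{2h}\Big],$$

where $\mathbf z$ ranges over the grid of spacing $h$ in $\Omega_\alpha$. Taking the nearest grid point bounds $\hat f_\alpha$ from above. The inequality $t^2/(2h)-|t|\ge-h/2$, used in each coordinate, bounds it from below. Together they give $|\hat f_\alpha-f_\alpha|\le m|\alpha|h$. They also show that a minimizing $\mathbf z$ is within $O(h)$ of $\mathbf x$, so one value of $\hat f_\alpha$ needs $O(1)$ values of $f_\alpha$.

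The function $h\hat f_\alpha$ is semiconcave and 1-Lipschitz. Apply part (a) to the potentials $hf_i$ and $h\hat f_\alpha$ with accuracy $h^2$. Divide $\lambda$ and $Q$ by $h$, and add $mhM$ to $Q$. Replacing $\hat f_\alpha$ by $f_\alpha$ changes $\mathcal F$ and $q$ by at most $mhM$ each. So the result is a $(2m+1)h$-solution of the original model, found in $\tilde O(Mh^{-rm})$ operations. ∎

### 6.2 The truncated $L_1$ prior

*Proof of Theorem 1(c).* Here we work directly on the labels. Let $G_j=2^{-j}\mathbb Z\cap[0,1]$. An odd point of $G_j$ is rounded to its two neighbors in random order, and an even point stays fixed.

*The game.* Orient each edge $\alpha=(i,i')$. We use a single function $u_\alpha$ on $G_J$, and set $\lambda_{\alpha,i}=u_\alpha$ and $\lambda_{\alpha,i'}=-u_\alpha$. The maximizer chooses $u_\alpha(0)\in[-1,1]$ at level $0$. At level $j\le J$, for each dyadic interval $I$ of length $2^{-j}$, it chooses a number $D_I$ with $|D_I|\le L_\alpha2^{-j}$. These numbers depend on $\alpha$ and are the intended increments of $u_\alpha$.

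Define $u_\alpha(1)=u_\alpha(0)+D_{[0,1]}$. At the midpoint of an interval $I$ with left half $I'$ and right half $I''$, give $u_\alpha$ the surplus $(D_{I'}-D_{I''})/2$. The payoff $\Gamma$ is the sum of the following terms.

* Each variable has a factor $\varphi_i=(f_i-\sum_\alpha\lambda_{\alpha,i})/\Delta_i$ of mass $\Delta_i$.
* Each edge has two factors of mass 1, namely $u_\alpha$ and $B_\alpha-u_\alpha$. Their grids contain one extra point, which rounds to itself and at which the factor is $0$.
* Each edge has, for each $j<J$, one further group of mass 2 and level $j$. It has two columns for each $I$ of length $2^{-j}$, with costs $\pm(D_I-D_{I'}-D_{I''})$.

A factor contributes $\omega_a\mathcal L(\varphi_a;\nu_a,\psi_a)$ as before, now with $|\psi_a^j|\le2J2^{-j}$. Give level $j$ the period $2^j$. The game is graded with $W=O(J)$ and $N=O(MJ)$, and level $j$ has size $O(M2^j)$. For $2^J=\Theta(1/\epsilon)$, Theorem 3 reaches a gap of $\epsilon M/2$ in $O(MJ^4/\epsilon)$ operations.

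*The primal solution.* Put $\mu_i=\hat\nu_i$. Each $f_\alpha$ is a pseudometric. By Kantorovich–Rubinstein duality [20], its optimal coupling cost equals $\langle u_\alpha,\mu_{i'}-\mu_i\rangle$ for some $u_\alpha$ with $|u_\alpha(x)-u_\alpha(x')|\le f_\alpha(x,x')$.

Shift this $u_\alpha$ to take values in $[0,B_\alpha]$, and let the $D_I$ be its true increments. This choice is feasible. It makes the edge factors nonnegative and the further groups cost nothing. All factors satisfy (4) with $\kappa=\beta=2$. By Lemma 1(ii),

$$\mathcal F(\mu)=\sum_i\Delta_i\langle\varphi_i,\hat\nu_i\rangle\le\sum_a\omega_a\langle\varphi_a,\hat\nu_a\rangle\le\max_y\Gamma(\bar w,y)=:Q .$$

*The dual solution.* Now take the $u_\alpha$ defined by $\bar y$, and fix an edge. Let $u_I$ be the true increment of $u_\alpha$ over $I$. Over intervals of length $2^{-j}$, put

$$\zeta_j=\max_I|D_I-D_{I'}-D_{I''}|,\qquad E_j=\max_I|u_I-D_I| .$$

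We have $E_0=0$ and

$$u_{I'}-D_{I'}=u_{I''}-D_{I''}=\tfrac12(u_I-D_{I'}-D_{I''}).$$

Hence $E_{j+1}\le(E_j+\zeta_j)/2$, and so $\sum_jE_j\le\sum_j\zeta_j$. An interval with endpoints in $G_J$ splits into dyadic intervals, at most two of each length. For $x,x'\in G_J$ this gives

$$u_\alpha(x')-u_\alpha(x)\le L_\alpha|x-x'|+2\sum_j\zeta_j .$$

If $c,c'\le0$ are the minima of the two edge factors, then also $u_\alpha(x')-u_\alpha(x)\le B_\alpha-c-c'$. So on the grid, the term of $q$ belonging to $\alpha$ is at least $c+c'-2\sum_j\zeta_j$.

The further group of level $j$ has minimum cost $-2\zeta_j$. Together with Lemma 1(i), this shows that the dual objective with minima taken over the grid is at least $\min_w\Gamma(w,\bar y)$.

Extend the $u_\alpha$ by linear interpolation. Unbiased rounding of a label to its neighbors in $G_J$ preserves their expectations, and changes each potential by $O(2^{-J})$. Thus $q(\lambda)\ge\min_w\Gamma(w,\bar y)-O(M2^{-J})$. Choosing $J$ to make this error at most $\epsilon M/2$ gives an $\epsilon$-solution. ∎

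### 6.3 Submodular potentials

**Corollary 1.** *If $m=1$ and every $f_\alpha$ is submodular, then within the bounds of Theorem 1(a) and (b) one can find a labeling whose energy is within $\epsilon M$ of the minimum of (F).*

*Proof.* For a continuous submodular cost, an optimal coupling takes every $x_i$ to be the same uniformly random quantile of $\mu_i$ [1]. The resulting labeling has expected energy $\mathcal F(\mu)\le\mathrm{OPT}+\epsilon M$, and $\mathrm{OPT}$ is at most the minimum of (F). Sweep the quantile from 0 to 1 and keep the best labeling. Each $\mu_i$ has $\tilde O(\epsilon^{-1/2})$ atoms in case (a) and $\tilde O(\epsilon^{-1})$ atoms in case (b). Passing an atom changes only $\Delta_i+1$ terms, so the sweep fits within the bounds. ∎

## 7 Discussion

The tradeoff between pieces and degree in [4] arises because every iteration touches the whole discretization. In our algorithm, a scale of width $h$ is touched about $h^2/\epsilon$ times for semiconcave potentials, and about $h/\epsilon$ times for the truncated $L_1$ prior. The finest scale is touched only polylogarithmically often. By Theorem 2, no other choice of dual subspace or solver improves the worst-case exponents on these classes.

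The results have three limitations. The lower bounds concern potentials accessed by evaluation, so families given by formulas may be easier. The algorithm returns unary marginals and certifies that good clique couplings exist, but it does not list those couplings. Finally, the constants have not been optimized and grow exponentially with $rm$, and we make no claim about practical speed.

One natural question remains open. With a fixed prior and smooth scalar data terms, the input is described to accuracy $\epsilon$ by $O(M\epsilon^{-1/2})$ numbers, while our bound is still $\tilde O(M/\epsilon)$. The remaining cost comes from the number of iterations at the coarsest scales, where the problem resembles an MRF with a constant number of labels.

## A Proofs

*Proof of Theorem 3.* Each variable stores its value, the time of its last update, and its running sum up to that time. Any current running sum is then available in $O(1)$ operations. So updating a row or group costs a constant times its size, and the total work is $O(S+TS')$.

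*Stability.* By (3), $h_c^t$ changes by at most $3+2+1=6$ between consecutive updates. One update therefore changes $w_c$ by a factor of at most $e^{12/\gamma}$. It follows that

$$w_c^s\le2w_c^t\qquad\text{whenever }|s-t|\le4\tau_c .\tag{10}$$

*The potential.* Let $\omega_c$ be the mass of the group of $c$, and define

$$\Phi_t(w,y)=U^t\cdot w+V^t\cdot y+\sum_{e,c}R_{ec}w_cy_e^2+\gamma\sum_cw_c\log(w_c/\omega_c).$$

The third term lies in $[0,N]$ and the fourth in $[-\gamma N\log n,0]$. We claim that

$$\sum_{t=1}^{T-1}\big[\Phi_t(w^t,y^t)-\Phi_t(w^{t-1},y^{t-1})\big]\ge-N.\tag{11}$$

Write $\dot w^t=w^t-w^{t-1}$ and $\dot y^t=y^t-y^{t-1}$, and put

$$\mathcal W=\sum_{t\ge1}\sum_c\frac{(\dot w_c^t)^2}{w_c^t},\qquad\mathcal Y=\sum_{t\ge0}\sum_ed_e^t(\dot y_e^t)^2 .$$

In each bracket of (11) we change first $w$ and then $y$. The first change splits over groups and the second over rows.

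*Group updates.* Suppose a group of period $\tau$ is updated at time $s\ge1$, and let $s'=s-\tau$. Its old value minimizes $h^{s'}\cdot w$ plus the entropy term. Moving to the new value increases that function by $\gamma$ times the Kullback–Leibler divergence. By (10), this increase is at least

$$\gamma\sum_c\frac{(\dot w_c^s)^2}{2\max(w_c^s,w_c^{s-1})}\ \ge\ \frac\gamma4\sum_c\frac{(\dot w^s_c)^2}{w^s_c}.$$

The coefficient of $w_c$ in the linear part of $\Phi_s(\cdot,y^{s-1})$ differs from $h_c^{s'}$ by

$$\sum_{t=s'}^{s-1}\big(A^\top(y^t-y^{s'-1})\big)_c+\sum_eR_{ec}\big[(y_e^{s-1})^2-(y_e^{s'-1})^2\big].$$

This has absolute value at most $3\sum_eR_{ec}\sum_{t=s'}^{s-1}|\dot y_e^t|$. The update therefore changes $\Phi_s$ by at least

$$\frac\gamma4\sum_c\frac{(\dot w_c^s)^2}{w_c^s}-3\sum_{c,e}\ \sum_{t=s-\tau_c}^{s-1}R_{ec}|\dot w_c^s||\dot y_e^t|,\tag{12}$$

where $c$ ranges over the group.

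*Row updates.* Suppose row $e$ is updated at time $t\ge1$, and let $t'=t-\tau_e$. The change in $\Phi_t$ is

$$(V_e^t+2d_e^ty_e^{t'})\,\dot y_e^t+d_e^t(\dot y_e^t)^2 .$$

Optimality of the previous update gives

$$\big(V_e^{t'}-\tau_e(Aw^{t'})_e+2d_e^{t'}y_e^{t'}\big)\,\dot y_e^t\ge0 .$$

The two coefficients of $\dot y_e^t$ differ by

$$-\sum_{s=t'}^{t-1}\big(A(w^s-w^{t'})\big)_e+2(d_e^t-d_e^{t'})\,y_e^{t'}.$$

By (3), the change in $\Phi_t$ is therefore at least

$$d_e^t(\dot y_e^t)^2-6\sum_c\ \sum_{s=t-\tau_e+1}^{t}R_{ec}|\dot w_c^s||\dot y_e^t|.\tag{13}$$

*Absorbing the errors.* Fix $e$ and $c$ with $R_{ec}>0$. Each nonzero error term in (12) or (13) pairs an update of $c$ at a time $s\ge1$ with an update of $e$ at a time $t\ge0$. The two periods are within a factor 4, so each update belongs to at most $4+1=5$ such pairs. Every pair has $|s-t|\le4\tau_c$. By the AM–GM inequality and (10),

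$$6|\dot w_c^s||\dot y_e^t|\le\tfrac15w_c^t(\dot y_e^t)^2+45\frac{(\dot w_c^s)^2}{w_c^t}\le\tfrac15w_c^t(\dot y_e^t)^2+90\frac{(\dot w_c^s)^2}{w_c^s}.$$

Multiply by $R_{ec}$ and sum, using $\sum_eR_{ec}\le1$. The errors total at most $\mathcal Y+450\mathcal W$. The positive terms in (12) and (13) total at least $450\mathcal W+\mathcal Y-N$, because the part of $\mathcal Y$ with $t=0$ is at most $\sum_ed_e^0\le N$. This proves (11).

*The gap.* The bilinear terms cancel in the identity

$$\Phi_{t+1}(w^t,y^t)-\Phi_t(w^t,y^t)=b\cdot w^t .$$

Sum it over $t<T$ and add (11). With the bounds on the last two terms of $\Phi$, this gives

$$T\,b\cdot\bar w\le U^T\cdot w^{T-1}+V^T\cdot y^{T-1}+O(N\log2n).\tag{14}$$

If a group $\sigma$ was last updated at time $t$, then $|h_c^t-U_c^T|\le7$ on it by (3). So its final value minimizes $U^T\cdot w$ on that group up to $\omega_\sigma(14+\gamma\log n)$.

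Similarly, by (3) and (10), the last update of a row $e$ minimized a function within $O(d_e^{T-1})$ of $V_e^Ty$ on $[-1,1]$. Since $\sum_ed_e^{T-1}\le N$, inequality (14) becomes

$$T\,b\cdot\bar w\le\min_wU^T\cdot w+\min_yV^T\cdot y+O(N\log2n).$$

The two minima equal $T\min_w\Gamma(w,\bar y)$ and $-T\max_y\,y\cdot A\bar w$. Dividing by $T$ and undoing the rescaling by $W$ proves the theorem. ∎

*Proof of Theorem 2.* Choose $n'=\Omega(M)$ terms on disjoint sets of variables. In cases (a) and (b) these are clique potentials, of dimension $D=rm$. In case (c) they are data terms, with $D=1$. Let $s=2$ in case (a) and $s=1$ otherwise. All other terms are zero.

Fix a smooth function $\chi\le0$ supported in the open unit cube, with minimum $-c<0$ and with gradient and Hessian of norm at most 1. Divide the domain of each chosen term into $Z=h^{-D}$ cells of side $h$. Independently for each term, pick a uniformly random cell, with lowest corner $\mathbf z$, and let the term be $h^s\chi((\mathbf x-\mathbf z)/h)$. The model lies in the required class, and $\mathrm{OPT}=-n'ch^s$. Take $h=\Theta(\epsilon^{1/s})$ with $n'ch^s\ge8\epsilon M$. For small $\epsilon$ we have $Z\ge10$.

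Suppose $\mathcal F(\mu)\le\mathrm{OPT}+\epsilon M$. Then for at least half of the chosen terms, an optimal coupling puts mass more than $1/2$ on the hidden open cell. Each of its unary marginals does the same on the projection of that cell, which identifies the cell. A successful algorithm thus names at least $n'/2$ cells correctly.

Assume the algorithm makes at most $n'Z/100$ evaluations. Call a term *light* if it receives at most $Z/10$ of them. At most $n'/10$ terms are not light.

Fix a term, the algorithm's coins and all other hidden cells, and consider the run in which this term is zero. The term can be light and correctly named only if its hidden cell contains one of its first $Z/10$ queries in that run, or is the cell named in that run. This has probability at most $1/10+1/Z\le1/5$.

Success requires at least $2n'/5$ light and correctly named terms. By Markov's inequality, that has probability at most $1/2$. Hence $\Omega(n'Z)=\Omega(M\epsilon^{-D/s})$ evaluations are necessary. ∎
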